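# Sharp Lower Bounds for Model Averaging of Varying-Coefficient Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Mallows model averaging for varying-coefficient single-index models (VCSIMs) is known to match the best convex combination of the candidate fits under regularity conditions. This paper determines how accurate that combination can be. Let $r$ be the approximation error of the best single VCSIM, relative to that of the constant-coefficient model. When the index covariates are Gaussian and independent of the other covariates, every convex average of separately fitted VCSIMs has relative approximation error at least $(2-o(1))r^{3/2}$ as $r\to0$, whatever the dimensions and the number of candidates. Two nested candidates attain this bound, including the constant. For bounded, nondegenerate, $\alpha$-Hölder perturbations of the Gaussian design and signals with bounded second moment, the sharp worst-case exponent is $\max\{3/2,2-\alpha\}$. For Gaussian design and Sobolev smoothness $\nu\in[1,2]$, it is $1/2+1/\nu$. In fixed dimension, under continuity and moment conditions, the bounds pass to kernel estimators with arbitrary data-driven indexes and weights.

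**Keywords** Hermite expansion, lower bound, Mallows-type criterion, model averaging, varying-coefficient single-index model.

## 1 Introduction

The varying-coefficient single-index model (VCSIM) [1] describes a regression function by $x^{\mathrm T}g(z^{\mathrm T}\beta)$. Only one-dimensional smoothing is needed to fit it, but the model is seldom exactly true and the relevant covariates are seldom known. It is therefore natural to fit several such models and average them.

Following Hansen [2] and Wan, et al. [3], Liu, et al. [4] chose the weights of VCSIM candidates by a Mallows-type criterion. Under misspecification and regularity conditions, they proved that the resulting loss is asymptotically equivalent to the smallest loss over the weight simplex. Zou, et al. [5] obtained a result of the same kind for single-index models of divergent dimension. For affine candidates, the cost of estimating the weights is studied in [6, 7]. All these results take the best average as the benchmark. They do not say how small its loss can be, and so they leave open how much could be gained from more candidates, model screening or other index estimators.

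The size of the benchmark has been studied for linear models. Peng and Yang [8] and Xu and Zhang [9] showed that, under their conditions, averaging nested models improves on selection by at most a constant factor, which is two in [9]. Cui and Yang [10] showed that this factor is sharp and characterized, under geometric conditions, when non-nested candidates improve the order of the risk. However, an average of linear submodels never has a smaller approximation error than the full model. An average of VCSIMs with different indexes is generally not a VCSIM, so it may approximate the truth better than *every* VCSIM. To our knowledge, the only available limit on this effect is the elementary quadratic bound (2.3) below.

This paper contributes in three respects. Throughout, $r$ is the normalized approximation error of the best VCSIM.

First, under Gaussian design, we prove that no convex average has error below $(2-o(1))r^{3/2}$. Two nested candidates with least squares indexes attain this value. Hence the constant-factor limit for nested linear models fails for nested single-index models.

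Second, we find the sharp exponent when the design is a Hölder perturbation of the Gaussian one, and when the design is Gaussian and the regression function is smooth. The exponent $3/2$ survives exactly down to Hölder order $1/2$.

Third, in fixed dimension, we transfer the bounds to the kernel fits of [4] and show that Mallows weights attain the Gaussian bound in our example.

Section 2 defines the errors to be compared. Section 3 states the lower bounds, and Section 4 gives the matching examples. Section 5 treats the Mallows estimator, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model Setup and Averaging Framework

Let $y=\mu(x,z)+\varepsilon$, where $x\in\mathbb R^p$, $z\in\mathbb R^q$, $\mathbb E\mu^2<\infty$, $\mathbb E(\varepsilon\mid x,z)=0$ and $\mathbb E\varepsilon^2=\sigma^2$. The function $\mu$ need not follow a VCSIM. We choose the unit of $y$ so that

$$\min_{c\in\mathbb R^p}\mathbb E(\mu-x^{\mathrm T}c)^2=1. \tag{2.1}$$

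This is possible unless the constant-coefficient model is exact. For the ordinary single-index model, $x\equiv1$ and (2.1) means $\operatorname{var}(\mu)=1$.

### 2.1 The Fit of Each Candidate Model

The $s$th candidate consists of a set $\mathcal A_s\subseteq\{1,\dots,p\}$ and a unit vector $\beta_s\in\mathbb R^q$. Its fit $\mu_s$ is the $L^2$ projection of $\mu$ on the functions

$$\sum_{j\in\mathcal A_s}x_jg_j(z^{\mathrm T}\beta_s).$$

Omitted index covariates correspond to zero entries of $\beta_s$. We allow any $\beta_s$, so the lower bounds do not depend on how the indexes are chosen. Section 5 shows that $\mu_s$ is the limit of the kernel fit.

### 2.2 The Errors of Averaging and Selection

For any finite list of candidates and weights $w_s\ge0$ with $\sum_sw_s=1$, define

$$L(w)=\mathbb E\Big(\mu-\sum_sw_s\mu_s\Big)^2,\qquad r=\inf_{\beta,g}\mathbb E\{\mu-x^{\mathrm T}g(z^{\mathrm T}\beta)\}^2. \tag{2.2}$$

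Thus $r\le1$ is the error of the best VCSIM, whether or not that model is in the list. Since each $\mu_s$ is a projection,

$$r\le\sum_sw_s\mathbb E(\mu-\mu_s)^2=\mathbb E\Big\{\mu\Big(\mu-\sum_sw_s\mu_s\Big)\Big\}\le\{L(w)\,\mathbb E\mu^2\}^{1/2}. \tag{2.3}$$

This gives $L(w)\ge r^2/\mathbb E\mu^2$ for every design.

## 3 Lower Bounds

Suppose that $z$ has density $f_z$, let $\varphi_q$ be the $N(0,I_q)$ density, and put

$$\Omega(z)=\frac{f_z(z)}{\varphi_q(z)}\,\mathbb E(xx^{\mathrm T}\mid z).$$

Let $x^{\mathrm T}\phi(z)$ be the projection of $\mu$ on all functions $x^{\mathrm T}f(z)$, and let $\phi_k$ be the component of degree $k$ in the Hermite expansion of $\phi$.

**Condition 1** $z\sim N(0,I_q)$, and $\mathbb E(xx^{\mathrm T}\mid z)$ is a constant positive definite matrix.

The simulation design of [4] satisfies this condition. Any nonsingular normal law for $z$ reduces to the standard one by an affine change of variables.

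**Condition 2** For some $\Lambda\ge1$ and $\alpha\in[0,1]$, we have $\mathbb E\mu^2\le\Lambda$ and, for all $z\ne z'$,

$$\Lambda^{-1}I\le\Omega(z)\le\Lambda I,\qquad\|\Omega(z)-\Omega(z')\|_{\rm op}\le\Lambda\|z-z'\|^\alpha.$$

This alternative to Condition 1 allows non-Gaussian $z$ and dependence between $x$ and $z$. When $\alpha=0$, it requires no continuity.

**Condition 3** For some $\Gamma\ge1$ and $\nu\in[1,2]$, $\ \sum_{k\ge1}k^\nu\,\mathbb E\{x^{\mathrm T}\phi_k(z)\}^2\le\Gamma$.

Under Condition 1, this bounds $\nu$ derivatives of $\phi$ in the Gaussian Sobolev sense.

**Theorem 3.1** *Under Condition* 1, *there are absolute constants $c,C>0$ such that every candidate list and weight vector satisfy $L(w)\ge cr^{3/2}$ and*

$$L(w)\ge2r^{3/2}\,(1-Cr^{1/16}). \tag{3.1}$$

**Theorem 3.2** *Under Condition* 2, *there is $c>0$, depending only on $\Lambda$ and $q$, such that every candidate list and weight vector satisfy*

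$$L(w)\ge c\,r^{\max\{3/2,\;2-\alpha\}}. \tag{3.2}$$

**Theorem 3.3** *Under Conditions* 1 *and* 3, *there is an absolute constant $c>0$ such that every candidate list and weight vector satisfy*

$$L(w)\ge c\,\Gamma^{-1/\nu}\,r^{1/2+1/\nu}. \tag{3.3}$$

In particular, under Gaussian design, a bound on two Sobolev derivatives limits the gain from averaging to a constant factor.

These theorems bear on the three extensions proposed in [4]: screening, growing dimension and the inclusion of parametric candidates. No constant depends on the candidate list, and the constants in Theorems 3.1 and 3.3 do not depend on $p$ or $q$. The proofs also apply unchanged when some of the $g_j$ are restricted to be constants, or polynomials of at most a prescribed degree.

## 4 Examples Attaining the Bounds

### 4.1 Designs

Take $x\equiv1$ and $q=2$, and let $(u,v)$ be orthonormal coordinates of $z$. All the examples use

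$$\mu=u+bv+B\cos(\omega u),\qquad b=\lambda t, \tag{4.1}$$

divided by its standard deviation to meet (2.1). There are two candidates, with indexes proportional to $u$ and $u+tv$ and with weights $1-\lambda$ and $\lambda$.

A single index must choose between the direction of the trend and the direction of the oscillation. The average reproduces the trend to first order and loses only a fraction $\lambda$ of the oscillation. The sensitivity of periodic ridge functions to their direction is well known; see, for example, [11].

**Example 1** Let $z\sim N(0,I_2)$, $t=\lambda$ and $B^2=2(1+\lambda)b^2$. Let $\lambda\to0$, with $\omega=\omega(\lambda)$ sufficiently large. Choose the coordinates so that $z_1=(u+tv)/\sqrt{1+t^2}$, and replace the index $u$ by any index attaining $r$. The candidates are then the nested models $\{z_1\}\subset\{z_1,z_2\}$, each with its least squares index.

**Example 2** Fix $\alpha\in[0,1/2)$ and $\kappa_0\in(0,1/2]$, and let

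$$\Omega(z)=1+\kappa\cos(\omega u)\sin v,\qquad\kappa=\kappa_0b^\alpha.$$

Take $B=b$ and $\lambda/(1-\lambda)=\kappa e^{-1/2}$. Put $\omega=b^{-1}$ if $\alpha>0$ and $\omega=b^{-2}$ if $\alpha=0$, and let $b\to0$.

**Example 3** Fix $\nu\in[1,2]$. Let $z\sim N(0,I_2)$, $B=b^\nu$, $t=b^{\nu/2}$ and $\omega=b^{-1}$, and let $b\to0$.

### 4.2 Results

**Theorem 4.1** *In each example $r\to0$. Moreover:*

(i) *In Example* 1, $L(w)/r^{3/2}\to2$.

(ii) *In Example* 2, *Condition* 2 *holds with $\Lambda=2$ for small $b$, and $L(w)=O(r^{2-\alpha})$.*

(iii) *In Example* 3, *Condition* 3 *holds with $\Gamma=4$, and $L(w)=O(r^{1/2+1/\nu})$.*

Example 1 also covers $\alpha\ge1/2$. Therefore the constant 2 and the leading exponents of $r$ in Section 3 cannot be improved over the stated classes. Since $\kappa_0$ is arbitrary, part (ii) also shows that uniformly small perturbations of the Gaussian density ratio can change the exponent from $3/2$ to $2$.

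## 5 Application to the Mallows Estimator

Given $n$ observations, let $\mathbf y$ and $\boldsymbol\mu$ be the vectors of responses and their conditional means. For a candidate $(\mathcal A,\beta)$, write $\mathcal K_j(t)=\mathcal K\{(z_j^{\mathrm T}\beta-t)/h\}$. The local constant estimator of [4] is

$$\widehat g(t)=\Big\{\sum_j\mathcal K_j(t)x_{\mathcal A,j}x_{\mathcal A,j}^{\mathrm T}\Big\}^{+}\sum_j\mathcal K_j(t)x_{\mathcal A,j}y_j,$$

where $+$ denotes the Moore–Penrose inverse. The fitted values $x_{\mathcal A,i}^{\mathrm T}\widehat g(z_i^{\mathrm T}\beta)$ form the vector $P_{\mathcal A,\beta}\mathbf y$. With $P(w)=\sum_sw_sP_{\mathcal A_s,\beta_s}$, the loss and the Mallows criterion are

$$L_n(w)=\|P(w)\mathbf y-\boldsymbol\mu\|^2,\qquad C_n(w)=\|P(w)\mathbf y-\mathbf y\|^2+2\sigma^2\operatorname{tr}P(w).$$

**Condition 4** The observations are i.i.d. from a fixed law with $\mathbb E\|x\|^4+\mathbb Ey^4<\infty$. The function $\Omega$ is continuous, with eigenvalues bounded away from zero and infinity, and $\phi$ is continuous with at most polynomial growth. The kernel $\mathcal K$ is a bounded symmetric density on $[-1,1]$, nonincreasing on $[0,1]$. Finally, $h\to0$ and $nh^2\to\infty$.

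The bandwidth used in [4] meets the last requirement.

**Theorem 5.1** *Under Condition* 4,

$$\sup\Big\{|n^{-1}L_n(w)-L(w)|+|n^{-1}C_n(w)-\sigma^2-L(w)|+n^{-1}\operatorname{tr}P(w)\Big\}\xrightarrow{\mathrm P}0,$$

*where the supremum is over all finite candidate lists and all weight vectors.*

Because the convergence is uniform, the list, the indexes and the weights may all depend on the data. For instance, under Conditions 1 and 4, every such procedure satisfies

$$n^{-1}L_n(\widehat w)\ge2r^{3/2}(1-Cr^{1/16})-o_p(1).$$

Theorems 3.2 and 3.3 transfer in the same way.

**Corollary 5.2** *Given $\eta>0$, take Example* 1 *with $\lambda$ fixed and sufficiently small, and suppose that Condition* 4 *holds. Estimate the index of the larger model by minimizing the residual sum of squares, as in* [12], *and let $\widehat w$ minimize $C_n$. Then*

$$n^{-1}L_n(\widehat w)\le(2+\eta)r^{3/2}+o_p(1),$$

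*whereas every single candidate, with any data-driven index, has $n^{-1}L_n\ge r-o_p(1)$.*

## 6 Conclusion

Convex averaging can approximate a regression function better than every VCSIM by an unbounded factor, even with two nested candidates. Under Gaussian design, its error nevertheless stays above $(2-o(1))r^{3/2}$, however many candidates are used. Rough designs permit a larger gain, and smooth regression functions permit a smaller one.

Three questions are not settled here. The first is whether the same exponents hold for compactly supported designs. The second is what changes when the weights may leave the simplex. The third concerns sequences in which $r$ decreases so quickly with $n$ that estimation error matters.

## Appendix

### Notation and Two Lemmas

We analyze ridge approximation through Hermite expansions, as in Donoho and Johnstone [13]. For each degree $k$, the weighted indexes have a center $\gamma_k$. The proofs show that if the average is accurate, then one of these centers is a good single index.

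Let $\mathcal H$ be the space of $\mathbb R^p$-valued functions that are square integrable under $N(0,I_q)$, with inner product $\langle\cdot,\cdot\rangle$. Then $\mathbb E\{x^{\mathrm T}f(z)\}^2=\langle f,\Omega f\rangle$. Write $\mu=x^{\mathrm T}\phi+\mu_\perp$ and $\mu_s=x^{\mathrm T}f_s$. Here $f_s$ is the projection of $\phi$, for the inner product $\langle\cdot,\Omega\,\cdot\rangle$, on a closed subspace $V_s$. We use only two properties of $V_s$: its elements are functions of $z^{\mathrm T}\beta_s$, and it contains their Hermite components.

Let $\mathbb E_w$ denote the weighted average over $s$. Put $R_s=\phi-f_s$ and $\bar R=\mathbb E_wR_s$. Then

$$L:=L(w)=\mathbb E\mu_\perp^2+\langle\bar R,\Omega\bar R\rangle.$$

If $L=0$, then $r=0$ by (2.3). Since $r\le1$, it suffices to prove the bounds of Section 3 when $L$ is positive and smaller than a suitable constant.

The degree $k$ subspace of $\mathcal H$ is isometric to the space of $p\times q^k$ matrices whose rows are symmetric tensors, with the Frobenius norm [14]. If $h_k$ is the normalized Hermite polynomial, $c\in\mathbb R^p$ and $\|\beta\|=1$, then $c\,h_k(z^{\mathrm T}\beta)$ corresponds to $c(\beta^{\otimes k})^{\mathrm T}$.

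For $k\ge1$ and a unit vector $\gamma$, write $T=\gamma^{\otimes k}$ and $T_s=\beta_s^{\otimes k}$, and define

$$a_k=\|\phi_k\|,\quad\ell_k=\|\bar R_k\|,\quad d_k^2=\mathbb E_w\|R_{s,k}\|^2,\quad e_k(\gamma)=\|\phi_k(I-TT^{\mathrm T})\|.$$

The squared distance in $\mathcal H$ from $\phi$ to the functions of $z^{\mathrm T}\gamma$ is $\sum_{k\ge1}e_k(\gamma)^2$. All sums over $k$ below start from $k=1$ unless stated otherwise.

To describe the indexes, put $\rho_s=\beta_s^{\mathrm T}\gamma$, $\beta_s^\perp=\beta_s-\rho_s\gamma$ and $T_s^\perp=T_s-\rho_s^kT$, and let

$$F_k(\gamma)=\mathbb E_w(1-\rho_s^{2k}),\qquad m_k(\gamma)=\mathbb E_w\rho_s^{2k-1}\beta_s^\perp,\qquad U_k(\gamma)=\mathbb E_w\rho_s^kT_s^\perp.$$

Let $\gamma_k$ minimize $F_k$ on the unit sphere, and let $\delta_k$ be the minimum. The first-order condition is $m_k(\gamma_k)=0$. Finally, let $1-\eta_k$ be the largest eigenvalue of

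$$S_k=\mathbb E_wT_sT_s^{\mathrm T}=(1-F_k)TT^{\mathrm T}+TU_k^{\mathrm T}+U_kT^{\mathrm T}+S_k', \tag{A.1}$$

where $S_k'=\mathbb E_wT_s^\perp(T_s^\perp)^{\mathrm T}$ is positive semidefinite with trace $F_k$.

**Lemma A.1**

(a) *$F_k(\gamma)$ and $\delta_k$ are nondecreasing in $k$, while $F_k(\gamma)/k$ and $\delta_k/k$ are nonincreasing. Also $\delta_k/2\le\eta_k\le\delta_k$.*

(b) *At every $\gamma$, $\ j\|m_j-m_k\|^2\le F_jF_k$ for $j\le k$.*

(c) *At every $\gamma$, $\ \|U_k\|^2\le k\|m_k\|^2+F_k^2$.*

(d) *If $k\le K$ and $\delta_K\le1/8$, then at $\gamma=\gamma_K$,*

$$\|U_k\|^2\le2F_k\delta_K,\qquad\eta_k\ge(1-3\delta_K)F_k\ge F_k/2,\qquad1-(\gamma_k^{\mathrm T}\gamma_K)^{2k}\le32\delta_k\delta_K.$$

*Proof* (a) The monotonicity statements hold for $1-\rho^{2k}$ and are preserved by averaging and minimizing. Testing $S_k$ on $\gamma_k^{\otimes k}$ gives $\eta_k\le\delta_k$. The other bound follows from

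$$(1-\eta_k)^2\le\operatorname{tr}S_k^2=\mathbb E_w\{1-F_k(\beta_s)\}\le1-\delta_k.$$

(b) We have $m_j-m_k=\mathbb E_w\rho_s^{2j-1}(1-\rho_s^{2(k-j)})\beta_s^\perp$. Apply the Cauchy–Schwarz inequality, together with

$$j\rho^{4j-2}(1-\rho^2)\le1-\rho^{2j},\qquad(1-\rho^{2(k-j)})^2\le1-\rho^{2k}.$$

(c) Expand $T_s=(\rho_s\gamma+\beta_s^\perp)^{\otimes k}$. The terms with exactly one factor $\beta_s^\perp$ contribute to $U_k$ a vector of squared norm $k\|m_k\|^2$. The terms with at least two such factors lie in an orthogonal subspace that does not depend on $s$. Their sum has squared norm $\Pr(X\ge2)$, where $X$ is binomial with parameters $k$ and $1-\rho_s^2$. Conditioning on the first success gives

$$\Pr(X\ge2)\le\Pr(X\ge1)^2=(1-\rho_s^{2k})^2.$$

Hence these terms contribute a vector of norm at most $F_k$.

(d) Since $m_K=0$ and $F_k\le F_K=\delta_K$, the first inequality follows from (b) and (c).

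Write a leading unit eigenvector of $S_k$ as $cT+T'$ with $T'\perp T$. By (A.1),

$$\{(1-\eta_k)I-S_k'\}T'=cU_k,\qquad(F_k-\eta_k)c=U_k^{\mathrm T}T'.$$

As $\eta_k\le F_k\le1/8$, the first equation gives $\|T'\|\le\frac43|c|\|U_k\|$. In particular $c\ne0$. The second equation then gives $F_k-\eta_k\le\frac83F_k\delta_K$, which proves the second claim.

It follows that $F_k\le2\delta_k$ and $\|T'\|^2\le8\delta_k\delta_K$. The same bound holds, for the same eigenvector, with $\gamma_k$ in place of $\gamma_K$. Now $\|T'\|$ is the sine of the angle between two lines, and this sine is the operator norm distance between their projections. The triangle inequality gives the third claim. ∎

**Lemma A.2** *For every $k\ge1$ and $\gamma$,*

$$\eta_ka_k^2\le d_k^2,\qquad(1-F_k)\,e_k(\gamma)\le\ell_k+a_k\|U_k\|+d_k\sqrt{F_k}. \tag{A.2}$$

*If $\delta_K\le1/8$, then for every $k\ge1$, with an absolute constant $C$,*

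$$e_k(\gamma_K)^2\le C\{\ell_k^2+\max(1,k/K)\,\delta_Kd_k^2\}. \tag{A.3}$$

*Proof* Since $f_{s,k}=f_{s,k}T_sT_s^{\mathrm T}$,

$$d_k^2\ge\mathbb E_w\|\phi_k(I-T_sT_s^{\mathrm T})\|^2=\operatorname{tr}\{\phi_k(I-S_k)\phi_k^{\mathrm T}\}\ge\eta_ka_k^2.$$

For the same reason, $\phi_k=\bar R_k+\phi_kS_k-\mathbb E_wR_{s,k}T_sT_s^{\mathrm T}$. Multiplying by $Q=I-TT^{\mathrm T}$ and using (A.1), we obtain

$$\phi_kQ=\bar R_kQ+\phi_kTU_k^{\mathrm T}+\phi_kQS_k'-\mathbb E_wR_{s,k}T_s(T_s^\perp)^{\mathrm T}.$$

Taking norms proves (A.2).

For $k\le K$, Lemma A.1(d) gives $a_k^2\|U_k\|^2\le4\delta_Kd_k^2$ at $\gamma_K$. Together with $F_k\le\delta_K$, this proves (A.3).

For $k>K$, put $\Delta=k\delta_K/K$, so that $\Delta\ge\delta_k$. If $\delta_k>1/8$, then

$$e_k(\gamma_K)^2\le a_k^2\le16d_k^2\le128\Delta d_k^2.$$

If $\delta_k\le1/8$, Lemma A.1(d) with $k$ and $K$ interchanged gives

$$1-(\gamma_k^{\mathrm T}\gamma_K)^{2k}\le(k/K)\{1-(\gamma_k^{\mathrm T}\gamma_K)^{2K}\}\le32\Delta\delta_k.$$

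Hence

$$e_k(\gamma_K)\le e_k(\gamma_k)+a_k\sqrt{32\Delta\delta_k}\le e_k(\gamma_k)+8\sqrt\Delta\,d_k.$$

The case already proved bounds $e_k(\gamma_k)$, and (A.3) follows. ∎

### Proving Theorem 3.1

*Proof* Replace $x$ by $\Omega^{-1/2}x$ and multiply $\phi$, $f_s$ and $V_s$ by $\Omega^{1/2}$. This preserves the two properties of $V_s$, so we may assume $\Omega=I$. Then

$$1-L\le\sum a_k^2\le1,\qquad\sum\ell_k^2\le L,\qquad r\le L+\inf_\gamma\sum e_k(\gamma)^2.$$

Since $f_{s,k}\in V_s$, we have $\langle R_{s,k},f_{s,k}\rangle=0$, and so $d_k^2=\langle\bar R_k,\phi_k\rangle$. With (A.2), this gives

$$d_k^2\le a_k\ell_k,\qquad\tfrac12\delta_ka_k\le\eta_ka_k\le\ell_k. \tag{A.4}$$

We shall prove

$$\sqrt r\le(L/2)^{1/3}+CL^{3/8}. \tag{A.5}$$

This implies $L\ge cr^{3/2}$. It also implies (3.1), because $L^{3/8}\le Cr^{9/16}$ whenever $L\le2r^{3/2}$.

Let $J\le N$ be the smallest positive integers such that

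$$\sum_{k>J}a_k^2\le L^{1/2},\qquad\sum_{k>N}a_k^2\le L^{3/4}.$$

By minimality and (A.4), for small $L$,

$$\delta_J\le2L^{1/4},\qquad\delta_N\le2L^{1/8}\le\tfrac18,\qquad\delta_J\sum d_k^2\le2L^{3/4},\qquad\sum_{k>J}d_k^2\le L^{3/4}. \tag{A.6}$$

If $J=N$ or $\delta_J=0$, then (A.3) at $\gamma_J$ gives $r\le CL^{3/4}$, and (A.5) holds. Otherwise define

$$K=\min\{N,\lceil J/\delta_J\rceil\}>J,\qquad L_1=\sum_{k\le J}\ell_k^2,\qquad L_2=\sum_{k>J}\ell_k^2.$$

In the rest of this proof, $F_k$ and $m_k$ are evaluated at $\gamma_N$. Note that $F_K\ge\delta_J>0$. By Lemma A.1(d) and (A.4),

$$a_kF_k\le\ell_k/(1-3\delta_N),\qquad k\le N. \tag{A.7}$$

First, consider the index $\gamma_J$. For $J<k<K$ we have $k\delta_J/J\le1$. Thus (A.3) and (A.6) give $\sum_{k<K}e_k(\gamma_J)^2\le CL^{3/4}$. For $k\ge K$, use $e_k\le a_k$. On the range $K\le k\le N$, apply (A.7) with $F_k\ge F_K$. The result is

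$$\sqrt r\le\frac{\sqrt{L_2}}{(1-3\delta_N)F_K}+CL^{3/8}. \tag{A.8}$$

Second, consider the index $\gamma_N$. By (A.3), (A.6) and the definition of $N$, we have $\sum_{k>J}e_k(\gamma_N)^2\le CL^{3/4}$.

Let $k\le J$. If $K=N$, then $m_K=0$. If $K<N$, then $k/K\le k\delta_J/J\le\delta_k\le F_k$, while $K\|m_K\|^2\le F_K\delta_N$ by Lemma A.1(b). In both cases $k\|m_K\|^2\le F_kF_K\delta_N$. Another application of Lemma A.1(b) yields

$$\sqrt k\,\|m_k\|\le(1+\sqrt{\delta_N})\sqrt{F_kF_K}.$$

Insert this into (A.2) through Lemma A.1(c). Since $a_kF_k\le2\ell_k$ and $d_k^2F_k\le2\ell_k^2$,

$$(1-\delta_N)\,e_k(\gamma_N)\le5\ell_k+(1+\sqrt{\delta_N})\,a_k\sqrt{F_kF_K}.$$

By (A.7) and the Cauchy–Schwarz inequality, $\sum_{k\le J}a_k^2F_k\le\sqrt{L_1}/(1-3\delta_N)$. Therefore

$$\sqrt r\le(1+CL^{1/16})\,F_K^{1/2}L_1^{1/4}+CL^{3/8}. \tag{A.9}$$

Finally, $\min(X,Y)\le(XY^2)^{1/3}$ for $X,Y\ge0$, so

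$$\min\big\{\sqrt{L_2}/F_K,\ F_K^{1/2}L_1^{1/4}\big\}\le(L_1L_2)^{1/6}\le(L/2)^{1/3}.$$

Since $1/3+1/16>3/8$, the smaller of the bounds (A.8) and (A.9) gives (A.5). ∎

### Proving Theorem 3.2

*Proof* Constants in this proof depend only on $\Lambda$ and $q$. Condition 2 with $\alpha>1/2$ implies the same condition with $\alpha=1/2$, so assume $\alpha\le1/2$.

We have $r\le L+\Lambda\sum e_k(\gamma)^2$ for every $\gamma$, and $\sum\ell_k^2\le\Lambda L$. By (2.1), $\sum a_k^2\ge(1-L)/\Lambda$. The identity $\mathbb E_w\langle R_s,\Omega R_s\rangle=\langle\bar R,\Omega\phi\rangle$ and (A.2) then give

$$\sum d_k^2\le\mathbb E_w\|R_s\|^2\le C\sqrt L,\qquad\delta_1\le C\sqrt L. \tag{A.10}$$

Multiplication by $\Omega$ mixes the Hermite degrees, so (A.4) is no longer available. We first derive a substitute.

Let $\mathcal N$ be the Ornstein–Uhlenbeck operator, which multiplies degree $k$ by $k$ and satisfies $\langle\mathcal Nf,g\rangle=\sum_i\langle\partial_if,\partial_ig\rangle$. For an integer $K\ge1$, put

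$$M=\mathcal N(\mathcal N+K)^{-1},\qquad H_K=\|M^2\phi\|,\qquad D_K^2=\mathbb E_w\|MR_s\|^2.$$

We need the following commutator bound, of the classical Friedrichs type:

$$\|M\Omega-\Omega M\|_{\rm op}\le CK^{-\alpha/2}. \tag{A.11}$$

To prove it, let $\Omega_*(z)=\mathbb E\,\Omega(z+K^{-1/2}\xi)$ with $\xi\sim N(0,I_q)$. Uniformly in $z$,

$$\|\Omega-\Omega_*\|_{\rm op}\le CK^{-\alpha/2},\qquad\|\partial_i\Omega_*\|_{\rm op}\le CK^{(1-\alpha)/2}.$$

For a polynomial $f$, put $\tilde f=(I-M)f$. Then $f=\tilde f+\mathcal N\tilde f/K$, $\|\tilde f\|\le\|f\|$ and $\|\nabla\tilde f\|\le\sqrt K\|f\|$. For polynomials $f$ and $g$, integration by parts gives

$$\langle f,(\Omega_*M-M\Omega_*)g\rangle=\frac1K\sum_i\big\{\langle(\partial_i\Omega_*)\tilde f,\partial_i\tilde g\rangle-\langle\partial_i\tilde f,(\partial_i\Omega_*)\tilde g\rangle\big\}.$$

The right side is at most $CK^{-\alpha/2}\|f\|\|g\|$ in absolute value. Since polynomials are dense and $\|M\|_{\rm op}\le1$, (A.11) follows.

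Because $M^2f_s\in V_s$, we have $\langle R_s,\Omega M^2R_s\rangle=\langle R_s,\Omega M^2\phi\rangle$. Average this over $s$ and use (A.10) and (A.11):

$$\Lambda^{-1}D_K^2\le C\sqrt L\,H_K+CK^{-\alpha/2}L^{1/4}D_K.$$

On the other hand, $d_k^2\ge\delta_ka_k^2/2$ and $\delta_k\ge\delta_Kk/(k+K)$. These facts yield the substitute for (A.4):

$$\tfrac12\delta_KH_K^2\le D_K^2\le C\sqrt L\,(H_K+K^{-\alpha}). \tag{A.12}$$

Next put $\bar r=L^{1/(2-\alpha)}$ and $\tau=\bar r^{\alpha/2}/8$, so that

$$\tau\sqrt L=\bar r/8,\qquad\sqrt L/\tau=8\bar r^{1-\alpha}.$$

We must show that $r\le C\bar r$. By (A.10), $\delta_1\le\tau\le1/8$ for small $L$. If $\delta_K\le\tau$ for all $K$, then (A.3) gives $r\le C\bar r+\Lambda\sum_{k>K}a_k^2$, and we let $K\to\infty$.

Otherwise, let $J$ be the largest of $1,2,4,\dots$ with $\delta_J\le\tau$. Let $K$ be the smallest power of two above $J$ for which $H_K\ge K^{-\alpha}$ or $K\ge1/\bar r$. We bound $\sum e_k(\gamma_J)^2$ over three ranges.

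For $k<2J$, (A.3) and (A.10) bound the sum by $C(L+\tau\sqrt L)\le C\bar r$.

For $2J\le k<K$, split the range into blocks $[j,2j)$, where $j$ is a power of two. By the choice of $K$, each block has $H_j<j^{-\alpha}$ and $j<1/\bar r$. Thus (A.12) gives

$$\sum_{j\le k<2j}d_k^2\le4D_j^2\le C\sqrt L\,j^{-\alpha}.$$

On this block, $k\delta_J/J\le2j\delta_1\le Cj\sqrt L$. By (A.3), the whole range contributes at most

$$CL+CL\sum_jj^{1-\alpha}\le CL\bar r^{\alpha-1}=C\bar r.$$

For $k\ge K$, the sum is at most $\sum_{k\ge K}a_k^2\le16H_K^2$. Since $\delta_K>\tau$ and $K^{-\alpha}\le H_K+\bar r^\alpha$, (A.12) gives

$$H_K^2\le C\bar r^{1-\alpha}(H_K+\bar r^\alpha).$$

Hence $H_K^2\le C(\bar r^{2-2\alpha}+\bar r)\le C\bar r$, where the last step uses $\alpha\le1/2$. Adding the three ranges proves $r\le C\bar r$. ∎

### Proving Theorem 3.3

*Proof* Reduce to $\Omega=I$ as before, so that $\sum k^\nu a_k^2\le\Gamma$. By (A.4), $\delta_1\le C\sqrt L\le1/8$ for small $L$. Put $\vartheta=2\nu/(\nu+2)\le1$. From (A.3), (A.4) and $e_k\le a_k$,

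$$e_k(\gamma_1)^2\le C\ell_k^2+C\min(a_k^2,\ k\delta_1a_k\ell_k)\le C\ell_k^2+C\delta_1^\vartheta\,(k^\nu a_k^2)^{1-\vartheta/2}\,\ell_k^\vartheta.$$

Hölder's inequality gives $r\le CL+C\Gamma^{1-\vartheta/2}L^\vartheta\le C\Gamma^{2/(\nu+2)}L^\vartheta$, which is (3.3). ∎

### Proving Theorem 4.1

*Proof* In every example, the variance and the second moment of (4.1) tend to one. We may therefore calculate before normalizing.

We begin with two formulas under the Gaussian design. Let $u_\theta=u\cos\theta+v\sin\theta$ for $|\theta|\le\pi/2$. Then

$$\mathbb E\{\cos(\omega u)\mid u_\theta\}=e^{-\omega^2\sin^2\theta/2}\cos(\omega u_\theta\cos\theta).$$

Odd and even functions are orthogonal, so the error of the index $u_\theta$ is

$$G(\theta)=(\sin\theta-b\cos\theta)^2+\frac{B^2}2\big(1-e^{-\omega^2\sin^2\theta}\big)\big(1-e^{-\omega^2(2-\sin^2\theta)}\big). \tag{A.13}$$

Suppose that $B\le b\le1$ and $\omega\ge1/b$. If $|\sin\theta|\le b/2$, the first term is at least $b^2/8$. Otherwise, the second term is at least $B^2/15$. Taking $\tan\theta=b$ for the upper bound, we get

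$$B^2/15\le\min G\le B^2/2. \tag{A.14}$$

Next let $\zeta=(u+tv)/\sqrt{1+t^2}$. For the indexes $u$ and $\zeta$, the residual of the average is

$$\lambda\frac{t(t-b)}{\sqrt{1+t^2}}\,\zeta+\lambda B\big[\cos(\omega u)-\mathbb E\{\cos(\omega u)\mid\zeta\}\big].$$

Consequently,

$$L\le\lambda^2(t^4+B^2/2). \tag{A.15}$$

(i) Fix $\lambda$, let $\omega\to\infty$, and let $\theta^*$ be any minimizer of $G$. Since $G(\theta^*)\le G(0)=b^2<B^2/2$, (A.13) forces $\omega\sin\theta^*=O(1)$. Thus $\theta^*\to0$, so the first term of $G(\theta^*)$ tends to $b^2$ and the second must tend to zero. It follows that $r\to b^2=\lambda^4$ and that $\mathbb E(\mu\mid u_{\theta^*})-\mathbb E(\mu\mid u)\to0$ in $L^2$.

The right side of (A.15) equals $(2+\lambda)\lambda^6$. We can therefore choose $\omega(\lambda)$ so that, for every minimizer $\theta^*$,

$$(1-\lambda)\lambda^4\le r\le\lambda^4,\qquad L\le(2+2\lambda)\lambda^6.$$

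Letting $\lambda\to0$ gives $\limsup L/r^{3/2}\le2$. Theorem 3.1 gives the reverse inequality.

(ii) The function $\Omega$ has Gaussian mean one and takes values in $[1/2,3/2]$. Also,

$$|\Omega(z)-\Omega(z')|\le2\kappa\min(1,\omega\|z-z'\|)\le2\kappa_0\|z-z'\|^\alpha.$$

Thus Condition 2 holds with $\Lambda=2$ for small $b$. By (A.14) and the equivalence of the two $L^2$ norms, $r\asymp b^2$.

Write $\mathbb E_0$ for Gaussian expectation. Since $\mathbb E_0(v\sin v)=e^{-1/2}$, we have $\mathbb E(v\mid u)=\kappa e^{-1/2}\cos(\omega u)$. The choice of $\lambda$ then gives the exact identities

$$\mathbb E(\mu\mid u)=u+\frac b{1-\lambda}\cos(\omega u),\qquad\mu=(1-\lambda)\,\mathbb E(\mu\mid u)+\lambda(u+tv).$$

So the residual of the average is

$$\lambda\,\mathbb E(\psi\mid\zeta)=\lambda\frac{\mathbb E_0(\psi\Omega\mid\zeta)}{\mathbb E_0(\Omega\mid\zeta)},\qquad\psi=(t-b)v-b\cos(\omega u).$$

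The denominator is at least $1/2$, and

$$\psi\Omega=\Big\{(t-b)v-\frac{b\kappa}2\sin v\Big\}+\Big\{(t-b)\kappa\cos(\omega u)\,v\sin v-b\cos(\omega u)-\frac{b\kappa}2\cos(2\omega u)\sin v\Big\}.$$

The first bracket is a centered function of $v$ with Gaussian norm at most $t$. The correlation of $v$ and $\zeta$ is at most $t$. By the Hermite expansion, the conditional mean of this bracket therefore has norm at most $t^2$.

The second bracket is a combination, with bounded coefficients, of the functions $v^ae^{\mathrm i(j\omega u+lv)}$ with $a\in\{0,1\}$, $|j|\in\{1,2\}$ and $l\in\{-1,0,1\}$. Write

$$(u,v)=(\zeta-t\xi,\ t\zeta+\xi)/\sqrt{1+t^2},$$

where $\xi$ is standard normal and independent of $\zeta$ under $\mathbb E_0$. Integrating over $\xi$ bounds each conditional mean by $(1+|\zeta|+\omega')e^{-\omega'^2/2}$ for some $\omega'\ge(\omega t-1)/\sqrt2$. Here $t\asymp b^{1-\alpha}\to0$, and $\omega t$ grows as a positive power of $1/b$. These terms therefore have norm $o(t^2)$.

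We conclude that $L=O(\lambda^2t^4)=O(b^{4-2\alpha})=O(r^{2-\alpha})$.

(iii) By (A.14), $r\asymp b^{2\nu}$. By (A.15), $L\le\frac32b^{\nu+2}=O(r^{1/2+1/\nu})$. The squared Hermite coefficients of $\cos(\omega u)$ are at most the Poisson probabilities $e^{-\omega^2}\omega^{2k}/k!$. By Jensen's inequality,

$$\sum k^\nu a_k^2\le1+b^2+B^2(\omega^4+\omega^2)^{\nu/2}\le4.$$

The variance of (4.1) is at least one here, so normalization preserves this bound. ∎

### Proving Theorem 5.1 and Corollary 5.2

*Proof* There are finitely many sets $\mathcal A$, so we first fix one. For $\xi\sim N(0,I_q)$, let $\Sigma_\beta(t)$ and $c_\beta(t)$ be the $\mathcal A$-blocks of the means of $\Omega$ and $\Omega\phi$ at the point $t\beta+(I-\beta\beta^{\mathrm T})\xi$. The population fit is

$$\mu_{\mathcal A,\beta}=x_{\mathcal A}^{\mathrm T}g_\beta(z^{\mathrm T}\beta),\qquad g_\beta=\Sigma_\beta^{-1}c_\beta.$$

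By Condition 4, $\Sigma_\beta(t)$ and $c_\beta(t)$ are continuous in $(\beta,t)$. Moreover, $\mu_{\mathcal A,\beta}$ has the square integrable envelope $C\|x\|(1+\|z\|)^C$.

First, we treat bounded values of the index. Let $\chi$ be an entry of $xx^{\mathrm T}$ or $xy$. The functions $\chi\,1\{z^{\mathrm T}\beta\in\mathcal I\}$, with $\mathcal I$ an interval, form a VC-subgraph class with a square integrable envelope. Over such a class, sample means deviate uniformly from expectations by $O_p(n^{-1/2})$ [15, Theorems 2.6.7 and 2.14.1].

The kernel is a mixture of indicators of intervals. Hence $(nh)^{-1}\sum_j\mathcal K_j(t)\chi_j$ deviates uniformly from its mean by $O_p(n^{-1/2}h^{-1})=o_p(1)$. For each $R$, the relevant means converge to the entries of $\varphi_1(t)\Sigma_\beta(t)$ and $\varphi_1(t)c_\beta(t)$, uniformly in $\beta$ and $|t|\le R$. Therefore

$$\sup_{\beta,\,|t|\le R}\|\widehat g(t)-g_\beta(t)\|=o_p(1). \tag{A.16}$$

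Second, we bound the remaining fitted values deterministically. Drop the subscript $\mathcal A$, and put $t_i=z_i^{\mathrm T}\beta$ and $G_i=\sum_j\mathcal K_j(t_i)x_jx_j^{\mathrm T}$. Then $P_{ii}=\mathcal K(0)x_i^{\mathrm T}G_i^+x_i\in[0,1]$, and the Cauchy–Schwarz inequality gives

$$(P\mathbf y)_i^2\le P_{ii}\sum_{j:\,|t_j-t_i|\le h}y_j^2.$$

Choose $c_0>0$ with $\mathcal K(c_0)>0$, and divide the line into cells of length $c_0h$. For $t_i$ in a given cell, $G_i\ge\mathcal K(c_0)\sum_{t_j\in\text{cell}}x_jx_j^{\mathrm T}$. Since $x_i^{\mathrm T}G_i^+x_i=\sup_a(2a^{\mathrm T}x_i-a^{\mathrm T}G_ia)$, the sum of $P_{ii}$ over the cell is at most $p\mathcal K(0)/\mathcal K(c_0)$. For $h\le1\le R$, it follows that

$$\sum_{|t_i|>R}(P\mathbf y)_i^2\le C\sum_jy_j^21\{\|z_j\|>R-1\},\qquad\operatorname{tr}P\le\frac{CR}h+\sum_j1\{\|z_j\|>R\}.$$

Combine these bounds with (A.16) and the envelope. Letting $n\to\infty$ and then $R\to\infty$ gives

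$$\sup_{\mathcal A,\beta}\frac1n\Big[\sum_i\{(P_{\mathcal A,\beta}\mathbf y)_i-\mu_{\mathcal A,\beta}(x_i,z_i)\}^2+\operatorname{tr}P_{\mathcal A,\beta}\Big]=o_p(1). \tag{A.17}$$

Third, sample means converge uniformly for functions that are continuous in a parameter from a compact set and have an integrable envelope [16, Theorem 2]. Apply this to the products

$$(\mu-\mu_{\mathcal A,\beta})(\mu-\mu_{\mathcal A',\beta'})\quad\text{and}\quad(y-\mu_{\mathcal A,\beta})(y-\mu_{\mathcal A',\beta'}).$$

The squared residual of any average is a convex combination of such products. Together with (A.17), this proves Theorem 5.1.

For Corollary 5.2, the theorem shows that the mean squared residual of a single candidate converges uniformly to $\sigma^2$ plus its population error. The fit $\mu_{\mathcal A,\beta}$ is continuous in $\beta$ as an element of $L^2$. Hence the estimated index approaches the set of population minimizers in probability.

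For small $\lambda$, the proof of Theorem 4.1(i) gives $L(w)\le(2+\eta)r^{3/2}$ at $w=(1-\lambda,\lambda)$ for every such minimizer. By Theorem 5.1, the Mallows weights minimize $L(w)$ up to $o_p(1)$, which proves the first claim. The second follows because every single candidate has population error at least $r$. ∎
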